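\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{\bf Root-$n$ Confidence Intervals for One Coefficient of a Sparse Gaussian Vector Autoregression Can Require the Moments of Nearly $n$ Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval for one coefficient of a high-dimensional vector autoregression (VAR) is usually computed from the sample covariance matrix and the equation that contains the coefficient. The theory of such intervals asks for a sparser precision matrix than is needed with independent data. We study whether fitting more equations removes this requirement. We consider an off-diagonal coefficient of a stationary Gaussian VAR(1) model with $p\ge n$ series, a contractive transition matrix and well-conditioned innovations. The transition matrix has row sparsity $s=o(\sqrt n/\log p)$ and the precision matrix has row sparsity $q$. A procedure is given the sample covariance matrix and selects $k$ equations adaptively. For each one it receives the full-sample cross-products and the raw path of the response. We prove that it cannot give uniformly valid intervals of length $O(n^{-1/2})$ if $k=o(\min(q,s^2)^3/n^2)$. Hence any $k=o(n/\log^6p)$ fails for some $s$ and $q$ that satisfy the usual conditions for independent data. In contrast, $k=n$ suffices for every $q$.
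\end{abstract}

\noindent{\it Keywords:} De-biased Lasso, Granger causality, High-dimensional time series, Minimax lower bound, Query complexity

\section{Introduction}

A vector autoregression (VAR) with $p$ series is a system of $p$ regressions with a common design matrix. In fixed dimension, nothing is lost by fitting them one at a time \citep{Zellner}. This is even more attractive when $p$ exceeds the sample size $n$, since a question about one Granger-causal link can then be answered from one equation.

High-dimensional inference has largely followed this route, by adapting the de-biased Lasso \citep{ZZ,vdG,JM} to time series; see \citet{ZR} and \citet{ASW}. \citet{ZL} build their algorithms around it. They compute one nodewise Lasso estimate of the precision matrix and then treat the equations separately, avoiding the repeated fits of the whole system in the bootstrap of \citet{KKP}. Let $s$ and $q$ be the row sparsities of the transition and precision matrices. Their de-biased estimator is asymptotically normal if
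\begin{equation}\label{eq:ZL}
s\log p=o(\sqrt n)\qquad\text{and}\qquad q\log p=o(\sqrt n).
\end{equation}
The first condition is familiar from linear regression, where its order cannot be improved \citep{CG}. The second is their Assumption 3, which they attribute to serial dependence. With independent observations, $q\log p=o(n)$ is enough for the same estimator \citep{vdG}, and the method of \citet{JM} needs no condition on $q$.

There is evidence that dependence does matter here. \citet{DJM} show numerically that full-sample de-biasing is biased in a VAR, and they repair it by processing all $p$ series in time order. \citet{MS} derive the bias of least squares when errors feed back into many autocorrelated regressors, and they correct it. These results concern particular estimators. The lower bounds for adaptively collected data \citep{Khamaru,Lin} rely on specially constructed sampling algorithms, and the bound of \citet{CG} reduces to $n^{-1/2}$ when $s\log p=o(\sqrt n)$. None of these works excludes a cheap remedy: select the relevant series, fit their equations too, and use them to estimate the bias.

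We show that, in the worst case, such a remedy needs almost as many equations as there are observations. Our results concern an off-diagonal coefficient of a stationary Gaussian VAR(1) model with $p\ge n$, $s\log p=o(\sqrt n)$, a contractive transition matrix and well-conditioned innovations. Write $d=\min(q,s^2)$.

First, we consider every procedure that starts from the sample covariance matrix and selects $k$ equations adaptively. It receives their full-sample cross-products and the raw paths of their responses. If $k=o(d^3/n^2)$, no such procedure gives uniformly valid intervals of length $O(n^{-1/2})$.

Second, if the equations are chosen in advance, the same conclusion holds when $k\log p=o(d^2/n)$. Thus, for boundedly many such equations and $s^2\ge q$, the second condition in \eqref{eq:ZL} can be relaxed by at most a logarithmic factor.

Third, $n$ equations suffice for every $q$. The number of equations needed to cover the sparsity range available for independent data therefore lies between order $n/\log^6p$ and $n$. We are not aware of an earlier lower bound of this kind for adaptively selected equations.

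\textbf{Notation.} We write $\|\cdot\|_r$ for vector norms, $\|a\|_0$ for the number of nonzero entries of $a$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $j$th unit vector is $e_j$, and $\TV$ is total variation distance. Limits are taken as $n\to\infty$, with $p,s,q,k$ depending on $n$. Positive constants $c,C$ may change from line to line.

Section \ref{sec:method} defines the procedures and Section \ref{sec:theo} states the results. Section \ref{sec:models} describes the models behind the lower bound, and Section \ref{sec:concl} concludes. All proofs are in the supplementary material.

\section{Methods}\label{sec:method}

We observe $\y_0,\dots,\y_n$ from the stationary process
\[
\y_t=A\y_{t-1}+\mathbf e_t,\qquad \mathbf e_t\ \text{i.i.d.}\ \N_p(0,\Sigma_{\mathbf e}).
\]
Let $\Sigma=E(\y_t\y_t^\T)$ and $\Theta=\Sigma^{-1}$. With $\X=(\y_0,\dots,\y_{n-1})^\T$ and $Y_l=(y_{l1},\dots,y_{ln})^\T$, the $l$th equation is $Y_l=\X a_l+\varepsilon_l$, where $a_l^\T$ is the $l$th row of $A$. The parameter of interest is $a_{ij}$, with $i\ne j$.

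Fix $\rho_0\in(0,1)$ and $M>1$. Let $\PP(s,q)$ be the class of models in which
\[
\|A\|\le\rho_0,\qquad M^{-1}I\preceq\Sigma_{\mathbf e}\preceq MI,
\]
every row of $A$ has at most $s$ nonzero entries, and every row of $\Theta$ has at most $q$ nonzero off-diagonal entries. The spectral densities in this class are uniformly bounded above and below, so the lower bounds owe nothing to near unit roots or collinearity.

\subsection{Procedures based on $k$ equations}

\begin{algorithm}[A general $k$-equation procedure]\label{alg:k}
\mbox{}
\begin{enumerate}
\item Receive $\X^\T\X$.
\item Repeat at most $k$ times, where $k\ge1$: choose an index $l$, and receive $\X^\T Y_l$ and the path $(y_{l0},\dots,y_{ln})$.
\item Return an estimate, a test or an interval.
\end{enumerate}
The choices and the output may be any measurable functions of the information received so far and of independent randomization.
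\end{algorithm}

We call the procedure \emph{prespecified} if the indices are fixed in advance, and \emph{adaptive} in general. Computation is not restricted.

Step 1 determines all $p$ nodewise Lasso fits, and the choice $l=i$ determines the Gaussian regression likelihood of the $i$th equation. So the de-biased Lasso of \citet{ZL} and that of \citet{JM} are prespecified procedures with $k=1$, provided their tuning parameters are deterministic or computed from the same statistics. With larger $k$, a procedure may also fit the equations of selected controls, then those of their parents, and so on. It may apply any bias correction, sample splitting or bootstrap to the raw data of the selected series.

\subsection{A de-biased Lasso based on time blocks}

For comparison we need an estimator that uses all of $\X$. We follow the idea of \citet{DJM} that the de-biasing vector should be computed from earlier observations. Their vector is constrained in $\ell_1$ norm; we use a thresholded Neumann series instead.

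Let $\Lambda=M/(1-\rho_0^2)$, $\varrho=1-1/(M\Lambda)$ and $J=\lceil\log n/\log(1/\varrho)\rceil$. Choose successive blocks $I_1,\dots,I_{J+1}$ in $\{0,\dots,n-1\}$, separated by gaps of length $\lceil3\log p/\log(1/\rho_0)\rceil$. Their sizes are $|I_r|=\lfloor n/(4r^2)\rfloor$ for $r\le J$ and $|I_{J+1}|=\lfloor n/4\rfloor$. The blocks fit for large $n$ if $\log p=o(\sqrt n)$. Put $\hat\Sigma_r=|I_r|^{-1}\sum_{t\in I_r}\y_t\y_t^\T$, and let $C_0$ be a large constant depending on $(\rho_0,M)$.

\begin{algorithm}[Block de-biasing]\label{alg:block}
\mbox{}
\begin{enumerate}
\item Let $\hat a_i^{\rm Lasso}$ minimize $\|Y_i-\X a\|_2^2/n+2C_0\sqrt{\log(p)/n}\,\|a\|_1$.
\item Set $g_0=e_j$. For $r=1,\dots,J$, obtain $g_r$ by soft-thresholding the entries of $(I-\hat\Sigma_r/\Lambda)g_{r-1}$ at level $\lambda_r=C_0\|g_{r-1}\|_2\sqrt{\log(p)/|I_r|}$.
\item With $\hat\Theta_j=\Lambda^{-1}\sum_{r=0}^{J-1}g_r$, return
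\[
\tilde a_{ij}=\hat a^{\rm Lasso}_{ij}+\frac1{|I_{J+1}|}\sum_{t\in I_{J+1}}\hat\Theta_j^\T\y_t\,(y_{i,t+1}-\y_t^\T\hat a_i^{\rm Lasso}).
\]
\end{enumerate}
\end{algorithm}

\section{Theoretical results}\label{sec:theo}

\subsection{Lower bounds for $k$-equation procedures}\label{sec:lower}

\begin{assumption}\label{ap:s}
$p\ge n$, $s\ge1$ and $s\log p=o(\sqrt n)$.
\end{assumption}

\begin{assumption}\label{ap:k}
With $d=\min(q,s^2)$, we have $K\to\infty$, where
\[
K=\frac{d^3}{kn^2}\ \text{ for adaptive procedures},\qquad K=\frac{d^2}{kn\log p}\ \text{ for prespecified procedures}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ap:s} and \ref{ap:k}, let $1\le h=o(K^{1/26})$. There are priors $\pi_+$ and $\pi_-$ on $\PP(s,q)$, with $a_{ij}=0$ under $\pi_+$ and $a_{ij}=h/\sqrt n$ under $\pi_-$, such that
\[
\sup_\phi|E_{\pi_+}\phi-E_{\pi_-}\phi|\to0 .
\]
The supremum is over all tests $\phi$ given by $k$-equation procedures. In the prespecified case, the priors and the supremum refer to a given, arbitrary set of $k$ indices.
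\end{theorem}

Thus a uniformly valid test of Granger non-causality can be powerless against alternatives that are a diverging multiple of $n^{-1/2}$ away. The consequences for intervals are as follows.

\begin{corollary}\label{cor:length}
Suppose that Assumptions \ref{ap:s} and \ref{ap:k} hold.

\noindent(a) Let ${\rm CI}$ be an interval given by a $k$-equation procedure, and suppose that $\liminf_n\inf_{\PP(s,q)}P(a_{ij}\in{\rm CI})\ge1-\alpha$ for some $\alpha<1/2$. Then its length satisfies
\[
\liminf_n\ \sqrt n\,K^{-1/26}\sup_{\PP(s,q)}E|{\rm CI}|>0 .
\]
(b) If $T$ is an estimator given by a $k$-equation procedure and $r_n=o(K^{1/26}/\sqrt n)$, then
\[
\limsup_n\inf_{\PP(s,q)}P(|T-a_{ij}|\le r_n)\le1/2 .
\]
\end{corollary}

For a bounded number of prespecified equations, Corollary \ref{cor:length} excludes root-$n$ intervals once $\min(q,s^2)/\sqrt{n\log p}\to\infty$. When $s^2\ge q$, this matches the condition on $q$ in \eqref{eq:ZL} up to a factor $(\log p)^{3/2}$.

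\begin{remark}
The residual and wild bootstraps of \citet{ZL} use the rows of $\X$, so they are not of the form in Algorithm \ref{alg:k}. However, their intervals are built around a one-equation estimator. By part (b), an interval that stays within $O(n^{-1/2})$ of that estimator has worst-case coverage at most $1/2+o(1)$, however its endpoints are computed.
\end{remark}

\subsection{The number of equations needed for root-$n$ intervals}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ap:s}, Algorithm \ref{alg:block} can be carried out by a prespecified $n$-equation procedure. For each $\alpha\in(0,1)$ there is $C=C(\alpha,\rho_0,M)$ such that, for every sequence $q$,
\[
\liminf_n\inf_{\PP(s,q)}P\big(|\tilde a_{ij}-a_{ij}|\le C/\sqrt n\big)\ge1-\alpha .
\]
\end{proposition}

The first statement holds because $n$ equations determine the whole design matrix. The second shows that the loss in Theorem \ref{thm:main} comes from the restriction to $k$ equations, since root-$n$ inference is possible in the same class from the full data.

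\begin{theorem}\label{thm:threshold}
Let $p\ge n$ and $\alpha\in(0,1/2)$. Call an interval valid if its coverage is asymptotically at least $1-\alpha$, uniformly over $\PP(s,q)$.

\noindent(a) If $k=o(n/\log^6p)$, there are $s$ and $q$ with $s\log p=o(\sqrt n)$ and $q\log p=o(n)$ such that every valid interval given by an adaptive $k$-equation procedure has $\sqrt n\sup_{\PP(s,q)}E|{\rm CI}|\to\infty$.

\noindent(b) If $k=n$ and $s\log p=o(\sqrt n)$, then for every $q$ some $k$-equation procedure gives a valid interval of length $O(n^{-1/2})$.
\end{theorem}

With independent observations, one equation is enough under the sparsity conditions in part (a). In a VAR with $\log p=n^{o(1)}$, the corresponding number is $n^{1-o(1)}$.

\section{The models behind the lower bound}\label{sec:models}

Fix $\rho\in(0,\rho_0)$ with $M^{-1}<(1-\rho)^2$ and $(1+\rho)^2<M$. Put $H=K^{1/26}$ and
\begin{equation}\label{eq:par}
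\tau=\frac1H,\quad m=\Big\lfloor\frac d{H^8}\Big\rfloor,\quad \delta=\frac h{\rho^3\sqrt n},\quad b=\frac{n\delta}{2m},\quad\kappa=\frac\delta{\tau^2},\quad\eta=\frac{\tau^2}{\sqrt n}.
\end{equation}
Split $\y_t$ into $v_t=y_{it}$, $x_t=y_{jt}$, a block $w_t\in\mathbb R^m$ of controls, and the remaining block $f_t\in\mathbb R^{p-m-2}$. Let $\psi\in\mathbb R^{p-m-2}$ be a unit vector. In the adaptive case it has $m$ entries equal to $m^{-1/2}$. In the prespecified case it has one nonzero entry, and we arrange the blocks so that this entry belongs to an equation that is not selected.

For $t\in\mathbb Z$, let $u_t,x_t\in\mathbb R$, $\xi_t\in\mathbb R^m$ and $z_t\in\mathbb R^{p-m-2}$ be independent standard Gaussian, and let $w_t=\rho w_{t-1}+\xi_t$ be stationary. Independently draw $\gamma\sim\N_m(0,\tau^2I/m)$ and put $\bar\theta=(\rho^2\kappa\gamma,\,-\rho^2\delta\psi)$. Given $\gamma$, round $\bar\theta$ to a sparse vector $\theta=(\theta_w,\theta_f)$ with independent entries:
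\begin{equation}\label{eq:round}
\theta_l=\bar\theta_l\ \text{ if }|\bar\theta_l|>\eta,\qquad
\theta_l=\eta\operatorname{sign}(\bar\theta_l)\,{\rm Bernoulli}(|\bar\theta_l|/\eta)\ \text{ otherwise}.
\end{equation}
The two models are the stationary solutions of
\begin{align*}
(+)\qquad v_t&=u_t-\kappa\gamma^\T\xi_{t+1},\\
f_t&=z_t+\psi(\rho x_t+\gamma^\T\xi_t+bv_{t-1}+\rho\delta v_t);\\[4pt]
(-)\qquad v_t&=u_t+\rho\kappa\gamma^\T\xi_t+\rho^3\delta x_{t-1}+\theta_w^\T w_{t-1}+\theta_f^\T f_{t-1},\\
f_t&=z_t+\psi(\rho x_t+\gamma^\T\xi_t-bv_{t-1}).
\end{align*}
The term in $\xi_{t+1}$ only means that $v_t$ helps to predict $w_{t+1}$. Both models are VAR(1), as we check in the proof.

The idea is as follows. The combination $\psi^\T f_t$ receives feedback $\pm b$ from the response. Partialling out $m$ autocorrelated controls then biases the least squares coefficient on $x$ by about $\pm\rho^3bm/n$; this is the mechanism of \citet{MS}. The true coefficients differ by just enough to cancel the difference between the biases. As in \citet{CG}, many small coefficients hide the change in the coefficient of interest. The random vector $\gamma$ hides the trace that the feedback leaves in $\X^\T\X$.

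A procedure must therefore learn the sign of the feedback from further equations. In the adaptive case, each relevant equation carries a coefficient of only $\pm b/\sqrt m$, so about $m/(nb^2)\asymp m^3/(n^2h^2)$ of them should be needed. To prove this for every selection rule, we represent each selection as two queries to a hidden random rotation of $\mathbb R^n$.

\section{Conclusion}\label{sec:concl}

In the Gaussian class studied here, the extra sparsity that \citet{ZL} require of the precision matrix cannot be removed by fitting a moderate number of further equations, even if they are chosen from the data. One must either select nearly enough equations to reconstruct the design matrix, or use information on the unselected series beyond their full-sample moments. Algorithm \ref{alg:block} shows that the second option is inexpensive.

The lower bounds do not cover methods that compute moments of all $p$ series on subsamples. These include online de-biasing and tuning by cross-validation. We have not tried to optimize the exponent $1/26$ or the power of $\log p$. For $d$ well between $\sqrt n$ and $n$, we give lower bounds on the number of equations but do not determine its order.

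\begin{thebibliography}{99}\small
\bibitem[Adamek et al.(2023)]{ASW} Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{J. Econometrics} 235, 1114--1143.
\bibitem[Bakry et al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Basu and Michailidis(2015)]{BM} Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 1535--1567.
\bibitem[Cai and Guo(2017)]{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\bibitem[Deshpande et al.(2023)]{DJM} Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{J. Amer. Statist. Assoc.} 118, 1126--1139.
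\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Javanmard and Montanari(2014)]{JM} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
\bibitem[Khamaru et al.(2021)]{Khamaru} Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\bibitem[Krampe et al.(2021)]{KKP} Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \emph{Bernoulli} 27, 1441--1466.
\bibitem[Lin et al.(2023)]{Lin} Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
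\bibitem[Mikusheva and S{\o}lvsten(2023)]{MS} Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem[Rangan et al.(2019)]{RSF} Rangan, S., Schniter, P. and Fletcher, A. K. (2019). Vector approximate message passing. \emph{IEEE Trans. Inform. Theory} 65, 6664--6684.
\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\bibitem[Simchowitz et al.(2018)]{SER} Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{Proc. 50th ACM Symposium on Theory of Computing}.
\bibitem[van de Geer et al.(2014)]{vdG} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
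\bibitem[Zellner(1962)]{Zellner} Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{J. Amer. Statist. Assoc.} 57, 348--368.
\bibitem[Zhang and Zhang(2014)]{ZZ} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\bibitem[Zheng and Raskutti(2019)]{ZR} Zheng, L. and Raskutti, G. (2019). Testing for high-dimensional network parameters in auto-regressive models. \emph{Electron. J. Stat.} 13, 4977--5043.
\bibitem[Zhu and Liu(2020)]{ZL} Zhu, K. and Liu, H. (2020). Confidence intervals for parameters in high-dimensional sparse vector autoregression. arXiv:2009.09462.
\end{thebibliography}

\appendix
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of the theoretical results}

We begin with the known results that we use. Part (a) below is from Proposition 2.4 of \citet{BM}, and part (b) is the single-equation form of their Propositions 4.1--4.3. Part (c) is the Hanson--Wright inequality \citep{RV}. Part (d) is the logarithmic Sobolev inequality on the sphere \citep[Section 5.7]{BGL}.

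\begin{proposition}\label{prop:known}
(a) Let $S$ be the covariance matrix of a centered stationary Gaussian vector process whose spectral density is bounded in operator norm. Let $\hat S$ be the second-moment matrix of $n$ consecutive observations. For unit vectors $a,a'$ and $0\le t\le1$,
\[
P\{|a^\T(\hat S-S)a'|>Ct\}\le6e^{-cnt^2}.
\]
(b) Under Assumption \ref{ap:s}, the Lasso in Algorithm \ref{alg:block} satisfies $\|\hat a_i^{\rm Lasso}-a_i\|_1\le Cs\sqrt{\log(p)/n}$ with probability tending to one, uniformly over $\PP(s,q)$.

\noindent(c) For a standard Gaussian vector $\omega$, a square matrix $B$ and $t\ge0$,
\[
P\{|\omega^\T B\omega-\operatorname{tr}B|>C(\|B\|_F\sqrt t+\|B\|t)\}\le2e^{-t}.
\]
(d) If $\ell$ is a smooth positive density with respect to the uniform law on the unit sphere of $\mathbb R^D$, $D\ge3$, then $\int\ell\log\ell\le\{2(D-1)\}^{-1}\int\|\nabla\log\ell\|_2^2\,\ell$.
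\end{proposition}

By a $1/4$-net and a union bound, part (a) has the following consequence. For a family $\mathcal F$ of index sets of size at most $r$, with $r\to\infty$ and $r+\log|\mathcal F|=o(n)$, we have with probability tending to one
\begin{equation}\label{eq:net}
\max_{F\in\mathcal F}\|(\hat S-S)_{F,F}\|\le C\sqrt{(r+\log|\mathcal F|)/n}.
\end{equation}

The next lemma compares Gaussian laws. Part (c) combines Maurey's method of random sparsification with the usual chi-square formula for Gaussian mixtures \citep{IS}.

\begin{lemma}\label{lm:gauss}
Let $u$ and $\omega$ be independent standard Gaussian vectors.

\noindent(a) If $S\succeq I/4$, then $\TV\{\N(\mu,S),\N(\mu',S')\}\le C(\|\mu-\mu'\|_2+\|S-S'\|_F)$.

\noindent(b) The laws of $(u+B\omega,\omega)$ and $(u,\omega+B^\T u)$ are within $C\|BB^\T\|_F$ in total variation.

\noindent(c) Let $\theta$ be obtained from a fixed $\bar\theta$ by \eqref{eq:round}, independently of $u$. If $\|G\|^2\le L\le\eta^{-2}$, the laws of $G\theta+u$ and $G\bar\theta+u$ are within $CL\eta\|\bar\theta\|_2$ in total variation.
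\end{lemma}

\begin{proof}
For (a), we may assume $\|S-S'\|_F\le1/8$, and then apply Pinsker's inequality to the Gaussian Kullback--Leibler divergence. For (b), we may assume $\|B\|\le1/2$. The two covariance matrices differ by $\operatorname{diag}(BB^\T,-B^\T B)$, so (a) applies.

For (c), write $u=L^{-1/2}G\omega'+u'$, with $\omega'$ standard Gaussian and $u'$ an independent Gaussian vector. It suffices to compare $\epsilon+\omega'$ with $\omega'$, where $\epsilon=\sqrt L(\theta-\bar\theta)$. The entries of $\epsilon$ are independent and centered, with $|\epsilon_l|\le1$ and $E\epsilon_l^2\le L\eta|\bar\theta_l|$. Let $\epsilon'$ be an independent copy. Since $e^y\le1+y+y^2$ on $[-1,1]$,
\[
1+\chi^2=\prod_lEe^{\epsilon_l\epsilon_l'}\le\exp(L^2\eta^2\|\bar\theta\|_2^2).\qedhere
\]
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:lower}}

We first bound what adaptive queries reveal about a tilted random rotation. Conditioning a Haar matrix on earlier queries is a standard device \citep{RSF}. The query-by-query accounting of information is in the spirit of \citet{SER}.

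\begin{lemma}\label{lm:one}
There is $c_0>0$ with the following property. Let $\omega_1,\omega_2,\omega$ be unit vectors in $\mathbb R^D$, $D\ge4$, and let $0\le a\le c_0D$. Let the orthogonal matrix $O$ have density proportional to $\exp(a\,\omega_1^\T O\omega_2)$ with respect to Haar measure. Then the Kullback--Leibler divergence of the law of $O\omega$ from the uniform law satisfies
\[
{\rm KL}\le C\{a^2(\omega^\T\omega_2)^2/D+(a/D)^4\}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=\omega^\T\omega_2$ and $U=\omega_1^\T O\omega$. Under Haar measure and given $O\omega$, the vector $O(\omega_2-\sigma\omega)$ is uniform on the sphere of radius $\sqrt{1-\sigma^2}$ orthogonal to $O\omega$. Hence $O\omega$ has density
\[
\ell\propto e^{a\sigma U}\,\Phi\big(a\sqrt{1-\sigma^2}\sqrt{1-U^2}\big),\qquad\Phi(y)=Ee^{yV},
\]
where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Integration by parts gives $\Phi'(y)=yE\{(1-V^2)e^{yV}\}/(D-2)$. So $0\le\Phi'(y)/\Phi(y)\le y/(D-2)$ for $y\ge0$, and
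\[
\|\nabla\log\ell\|_2\le a|\sigma|+a^2|U|/(D-2).
\]
Proposition \ref{prop:known}(d) now yields ${\rm KL}\le Ca^2\sigma^2/D+Ca^4D^{-3}\int U^2\ell$. Under the uniform law, $Ee^{DU^2/4}\le\sqrt2$, by Jensen's inequality and the polar decomposition of a Gaussian vector. The variational formula for relative entropy therefore gives $\int U^2\ell\le4({\rm KL}+1)/D$. Substitute this bound, and absorb the term $C(a/D)^4{\rm KL}$ on the left by taking $c_0$ small.
\end{proof}

\begin{lemma}\label{lm:many}
Let $n\ge8$, let $\V_0$ be a subspace of $\mathbb R^n$ with $\dim\V_0+2k\le n/2$, and let $\|\Delta\|_2\|\tilde\zeta\|_2\le c_0n/2$. Under $R$, let $O$ be uniform among the orthogonal maps that fix $\V_0$ pointwise. Under $Q$, let it have density proportional to $\exp(\tilde\zeta^\T O\Delta)$ with respect to $R$.

An algorithm makes at most $2k$ adaptive queries, each either forward, $\omega\mapsto O\omega$, or backward, $\omega\mapsto O^\T\omega$. Let $\V$ be spanned by $\V_0$, the inputs of the forward queries and the outputs of the backward queries. Let $\Pi$ project onto $\V\cap\V_0^\perp$, and put
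\[
\zeta=O^\T\tilde\zeta,\qquad\mathcal E=\big(\|\Delta\|_2^2\|\Pi\zeta\|_2^2+\|\zeta\|_2^2\|\Pi\Delta\|_2^2\big)/n .
\]
For every $\epsilon>0$, the laws of the answers under $Q$ and $R$ are at total variation distance at most
\[
C\{\epsilon+k(\|\Delta\|_2\|\tilde\zeta\|_2/n)^4\}^{1/2}+Q(\mathcal E>\epsilon).
\]
\end{lemma}

\begin{proof}
Let $\V_r$ be the space $\V$ after $r$ queries. The answers determine $O$ on $\V_r$. Given the answers, the restriction $O:\V_r^\perp\to(O\V_r)^\perp$ is uniform under $R$, by induction and the invariance of Haar measure. Under $Q$ it has density proportional to $\exp(\tilde\zeta_\perp^\T O\Delta_\perp)$, where $\Delta_\perp$ and $\tilde\zeta_\perp$ are the projections onto these two spaces. Both spaces have dimension at least $n/2$.

By Gram--Schmidt, we may assume that the next query is a unit vector, in $\V_r^\perp$ if it is forward and in $(O\V_r)^\perp$ if it is backward. Give a forward query $\omega$ the cost $\|\tilde\zeta\|_2^2(\omega^\T\Delta)^2/n$, and a backward query $\omega$ the cost $\|\Delta\|_2^2(\omega^\T\tilde\zeta)^2/n$. By Lemma \ref{lm:one}, applied to $O$ or $O^\T$, the conditional divergence of the answer is at most
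\[
C\{\text{cost}+(\|\Delta\|_2\|\tilde\zeta\|_2/n)^4\}.
\]
The forward inputs and backward outputs form an orthonormal basis of $\V\cap\V_0^\perp$, and $\omega^\T\tilde\zeta=(O^\T\omega)^\T\zeta$. So the costs add up to at most $\mathcal E$.

Each cost is known before the query is answered. Abort the algorithm just before the total cost would exceed $\epsilon$. For this stopped algorithm, the chain rule and Pinsker's inequality give the first term of the bound. For any event $F$ determined by the answers,
\[
Q(F)-R(F)\le Q(F,\text{ no abort})-R(F,\text{ no abort})+Q(\text{abort}),
\]
and an abort implies $\mathcal E>\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Step 1 checks that the models of Section \ref{sec:models} lie in the class. Step 2 shows that, up to a negligible error, they differ only by a mean shift $\pm\Delta$ in $\psi^\T f$. Steps 3 and 4 show that $\Delta$ is nearly orthogonal to everything a procedure can select. Step 5 applies Lemma \ref{lm:many}.

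We first record some orders of magnitude. For large $n$, the assumptions give $d\log p=o(n)$, $k\le d$ and $H^{26}=K\le d^2/n\le d$. By \eqref{eq:par}, $cH^{18}\le m\le n/H^8$ and $b\asymp hH^8\sqrt n/d\le h/H^5$. Since $h=o(H)$,
\begin{equation}\label{eq:small}
h\tau+bhH+hH\sqrt{m/n}+\frac{h^2H^2}{\sqrt m}+\frac{m+k\log p}n\to0 .
\end{equation}
Let $\psi_*$ be the largest $|\psi_l|$ among equations that can be selected. It is $m^{-1/2}$ in the adaptive case and $0$ in the prespecified case. Then
\begin{equation}\label{eq:budget}
b^2k(\log p+n\psi_*^2)\to0 .
\end{equation}
Indeed, in the adaptive case $\log p\le n/m$, so the left side is $O(h^2kn^2/m^3)=O(h^2/H^2)$. In the prespecified case it is $O(h^2/H^{10})$.

\medskip
\textit{Step} 1. We have $\|\gamma\|_2/\tau\to1$ in probability, so $\kappa\|\gamma\|_2$ and $\|\bar\theta\|_2$ are $O_p(hH/\sqrt n)=o_p(1)$. The vector $\bar\theta$ has at most $2m$ nonzero entries. Since $\sqrt m\le s/H^4$, \eqref{eq:round} gives
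\[
E(\|\theta\|_0\mid\gamma)\le\|\bar\theta\|_1/\eta=O_p(\sqrt m\,hH^3)=o_p(s),
\]
and $E(\|\theta-\bar\theta\|_2^2\mid\gamma)\le\eta\|\bar\theta\|_1=o_p(1)$. Also $s\to\infty$, because $s^2\ge K$.

Model $(-)$ is in VAR(1) form, with $a_{ij}=\rho^3\delta=h/\sqrt n$. Row $i$ has $\|\theta\|_0+1$ nonzero entries, and the other rows have at most one.

In model $(+)$, given $\gamma$, the pairs $(v_t,\xi_{t+1})$ are i.i.d. Gaussian regression gives
\[
\xi_t=-\frac{\kappa\gamma}{1+\kappa^2\|\gamma\|_2^2}\,v_{t-1}+\xi_t',
\]
where $\xi_t'$ is independent of $v_{t-1}$ and has covariance $I+o_p(1)$. Thus $v_t,x_t,\xi_t',z_t$ are independent of each other and of the past. Substituting for $\xi_t$ puts the model in VAR(1) form. Row $i$ is zero, and every other row has at most two nonzero entries.

In both models, $A$ is within $o_p(1)$ of $\operatorname{diag}(0,0,\rho I_m,0)$ in operator norm, and $\Sigma_{\mathbf e}=(I+F)(I+F)^\T$ with $\|F\|\le\rho+o_p(1)$. The coordinates of $f$ outside the support of $\psi$ are independent of all other coordinates. So each row of $\Theta$ has at most $2m+1\le q$ nonzero off-diagonal entries.

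Both models therefore belong to $\PP(s,q)$ with probability tending to one. Let $\pi_\pm$ be the laws of their parameters conditional on this event. The conditioning changes the law of the data by $o(1)$ in total variation, and we ignore it below.

\medskip
\textit{Step} 2. For a scalar or vector series $a_t$, let $a_{[r]}$ be the array with rows $a_{t+r}^\T$, $t=0,\dots,n-1$. Put $W=w_{[0]}$ and $\Xi=\xi_{[0]}$. By \eqref{eq:net},
\begin{equation}\label{eq:cross}
\|w_{[r]}^\T\Xi/n-\rho^rI\|=O_p(\sqrt{m/n}),\qquad r=0,1,2 .
\end{equation}
This remains true if a bounded number of time points is added or removed. Likewise, any fixed set of $O(m)$ coordinates of $(w,\xi,z)$, observed at $n+O(1)$ consecutive times, forms a matrix of norm at most $C\sqrt n$ with probability tending to one.

In each model, the data are a fixed function of $\gamma$, the processes $x,\xi,z$, and $v=(v_{-1},\dots,v_{n+1})$. We make four changes to the law of these variables. Each costs $o(1)$ in total variation, since the conditional distance is $o_p(1)$.

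(i) In model $(-)$, let $g=\psi^\T\theta_f$. It has mean $-\rho^2\delta$ and variance at most $\eta\delta=o(1/n)$. Substituting for $f_{t-1}$ gives
\begin{gather*}
v_t=u_t+\nu_t-bg\,v_{t-2}+\rho(g+\rho^2\delta)x_{t-1}+g\gamma^\T\xi_{t-1},\\
\nu_t=\rho\kappa\gamma^\T\xi_t+\theta_w^\T w_{t-1}+\theta_f^\T z_{t-1}.
\end{gather*}
Solve this recursion as a geometric series in $bg$. Given $(\gamma,\theta,x,\xi,z)$, the vector $v$ is Gaussian. Its covariance differs from $I$ by $O_p(\sqrt n\,|bg|)=O_p(bh)$ in Frobenius norm. Its mean differs from $(\nu_t)$ in Euclidean norm by
\[
O_p\{\sqrt n\,(|bg|+|g+\rho^2\delta|+|g|\tau)\}=O_p(bh+h\tau)+o_p(1).
\]
By Lemma \ref{lm:gauss}(a) and \eqref{eq:small}, we may take $v_t=u_t+\nu_t$.

(ii) Apply Lemma \ref{lm:gauss}(c) given $(\gamma,x,\xi,z)$. The rows of $G$ consist of $w_{t-1}$ and the coordinates of $z_{t-1}$ in the support of $\psi$, and $L=Cn$. Since $n\eta\|\bar\theta\|_2=O_p(h\tau)$, we may replace $\theta$ by $\bar\theta$. Model $(-)$ then has
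\[
v_t=u_t+\rho\kappa\gamma^\T w_t-\rho^2\delta\,\psi^\T z_{t-1}.
\]

(iii) Given $(x,\xi)$, both models now have the form $v=u+B\omega$, where $\omega=(\sqrt m\gamma/\tau,z_{-2},\dots,z_n)$ is standard Gaussian. In both,
\[
\|BB^\T\|_F=O_p(\kappa^2\tau^2n/\sqrt m+\delta^2\sqrt n)=O_p(h^2H^2/\sqrt m)=o_p(1).
\]
Apply Lemma \ref{lm:gauss}(b), and note that $\kappa\tau^2/m=2b/n$. We may then take $v,x,\xi,z$ to be independent standard Gaussian, with $\gamma'\sim\N_m(0,\tau^2I/m)$ independent of them, and $f_t=z_t+\psi\mu_t^\pm$ for $0\le t\le n$. Here
\begin{align*}
\mu_t^+&=\rho x_t+\xi_t^\T\gamma^++bv_{t-1}+\rho\delta v_t,&\gamma^+&=\gamma'-\frac{2b}n\sum_{t=-1}^{n+1}\xi_{t+1}v_t,\\
\mu_t^-&=\rho x_t+\xi_t^\T\gamma^--bv_{t-1}-\rho^2\delta v_{t+1},&\gamma^-&=\gamma'+\frac{2b\rho}n\sum_{t=-1}^{n+1}w_tv_t .
\end{align*}

(iv) We have $\gamma^--\gamma^+=(2b/n)\sum_{t=-1}^{n+1}w_{t+1}v_t$. Put $\beta=(W^\T\Xi)^{-1}W^\T v_{[-1]}$. By \eqref{eq:cross} and $\|W^\T v_{[-1]}\|_2=O_p(\sqrt{mn})$,
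\[
\|\gamma^--\gamma^+-2b\beta\|_2=O_p(bm/n)=O_p(\delta).
\]
Given $(v,x,\xi,z)$, both $\gamma^-$ and $\gamma^++2b\beta$ are Gaussian with covariance $\tau^2I/m$. Replacing the first by the second thus costs $O_p(\delta\sqrt m/\tau)=O_p(hH\sqrt{m/n})=o_p(1)$.

After these changes, the variables $\mathcal C=(v,x,\xi,\gamma')$ have the same law in both models, and
\begin{equation}\label{eq:shift}
f_t=z_t+\psi\mu_t^\pm,\qquad\mu_t^\pm=\bar\mu_t\pm\Delta_t .
\end{equation}
With $\bar\gamma=\gamma^++b\beta$, the two parts are the following functions of $\mathcal C$:
\begin{align*}
\bar\mu_t&=\rho x_t+\xi_t^\T\bar\gamma+(\delta/2)(\rho v_t-\rho^2v_{t+1}),\\
\Delta_t&=b\{v_{t-1}-\xi_t^\T\beta+(m/n)(\rho v_t+\rho^2v_{t+1})\}.
\end{align*}

\medskip
\textit{Step} 3. Write $\bar\mu=\bar\mu_{[0]}$ and $\Delta=\Delta_{[0]}$. Let $\V_0$ be the column space of
\[
D_0=[\,W,\ v_{[0]},\ v_{[1]},\ x_{[0]},\ x_{[1]},\ \Xi\bar\gamma/\tau\,],
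\]
and let $\Pi_0$ project onto it. The space $\V_0$ is determined by $\mathcal C$. It contains $\bar\mu$ and every column of $\X$ outside the block $f$. We claim that
\begin{equation}\label{eq:D0}
\|D_0^\T\Delta\|_2=o_p(\sqrt n).
\end{equation}
Given $\xi$, the vector $(\Delta_0,\dots,\Delta_n)$ is the image of the standard Gaussian vector $v$ under a linear map of norm $O_p(b)$. Consequently,
\begin{equation}\label{eq:Delta}
\begin{gathered}
\|\Delta\|_2=O_p(b\sqrt n),\qquad\Delta_n=O_p(b),\\
\|\Xi^\T\Delta\|_2=O_p(b\sqrt{mn}),\qquad\|\xi_{[1]}^\T\Delta\|_\infty=O_p(b\sqrt{n\log p}).
\end{gathered}
\end{equation}

The definition of $\beta$ gives $W^\T(v_{[-1]}-\Xi\beta)=0$, so $\|W^\T\Delta\|_2/\sqrt n=O_p(\delta\sqrt m)=O_p(h\sqrt{m/n})$. Since $x$ is independent of $\Delta$, we have $x_{[r]}^\T\Delta/\sqrt n=O_p(b)$ for $r=0,1$.

For $r=0,1$ and given $\xi$, the variable $v_{[r]}^\T\Xi\beta$ is a quadratic form in $v$ whose matrix has rank at most $m$ and norm $O_p(1)$. Its standard deviation is $O_p(\sqrt m)$. By \eqref{eq:cross}, its mean is
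\[
\operatorname{tr}\Big\{(W^\T\Xi)^{-1}\sum_{t=0}^{n-r-2}w_{t+r+1}\xi_t^\T\Big\}=m\rho^{r+1}+O_p(m\sqrt{m/n}).
\]
Also $v_{[r]}^\T v_{[-1]}=O_p(\sqrt n)$, and $(m/n)v_{[r]}^\T(\rho v_{[0]}+\rho^2v_{[1]})=m\rho^{r+1}+O_p(m/\sqrt n)$. The terms $m\rho^{r+1}$ cancel, which leaves $v_{[r]}^\T\Delta/\sqrt n=O_p(b+h\sqrt{m/n})$.

Finally, $\|\bar\gamma-\gamma'\|_2=O_p(b\sqrt{m/n})=o_p(\tau)$, and $\gamma'$ is independent of $(\Xi,\Delta)$. So \eqref{eq:Delta} gives
\[
\frac{\bar\gamma^\T\Xi^\T\Delta}{\tau\sqrt n}=O_p\Big(b+\frac{b^2m}{\tau\sqrt n}\Big)=O_p(b+bhH).
\]
Together with \eqref{eq:small}, these bounds prove \eqref{eq:D0}. We have also shown that $\|\bar\gamma\|_2/\tau\to1$ in probability.

\medskip
\textit{Step} 4. Fix either sign in \eqref{eq:shift}, and let $\K$ range over the sets of at most $k$ equations that can be selected. Form $D_\K$ by appending to $D_0$ the column $\xi_{[1],l}$ for each control $w_l$ in $\K$, and the columns $f_{[0],l},f_{[1],l}$ for each $f_l$ in $\K$. Since $w_{[1]}=\rho W+\xi_{[1]}$, the column space of $D_\K$ contains the design column and the response of every equation in $\K$. Let $P_\K$ project onto this space.

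Let $G_\K$ have the columns $W,\Xi,\xi_{[1]},v_{[-1]},\dots,v_{[2]},x_{[0]},x_{[1]}$, together with $z_{[0],l},z_{[1],l}$ for each $f_l$ in $\K$. Its rows are stationary Gaussian with bounded spectral density. Their covariance is bounded below, because $\rho>0$ is fixed. By \eqref{eq:net} and \eqref{eq:small}, with probability tending to one, every $G_\K$ has smallest singular value at least $c\sqrt n$.

By \eqref{eq:shift}, $f_{[r],l}=z_{[r],l}+\psi_l\mu^\pm_{[r]}$. With probability tending to one, $\mu^\pm_{[r]}$ is a combination of the columns of $G_\K$ that do not involve $z$, with a coefficient vector of bounded norm. Listing the columns that involve $z$ last, we obtain
\[
D_\K=G_\K\begin{pmatrix}T_1&T_2\\0&I\end{pmatrix},
\]
where $\|T_2\|\le C$ and $T_1$ has orthogonal columns of norm $1$ or $\|\bar\gamma\|_2/\tau$. Thus $D_\K$ also has smallest singular value at least $c\sqrt n$. With probability tending to one, therefore,
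\begin{equation}\label{eq:proj}
\|P_\K a\|_2^2\le C\|D_\K^\T a\|_2^2/n\qquad\text{for all $\K$ and all }a\in\mathbb R^n .
\end{equation}

Take first $a=\Delta$. The process $z$ is independent of $\Delta$, and $\|\mu^\pm_{[r]}\|_2=O_p(\sqrt n)$. Using \eqref{eq:Delta} as well, the largest absolute inner product of $\Delta$ with an appended column is $O_p\{b(\sqrt{n\log p}+n\psi_*)\}$. There are at most $2k$ appended columns. By \eqref{eq:budget}, \eqref{eq:D0} and \eqref{eq:proj},
\begin{equation}\label{eq:PDelta}
\|\Pi_0\Delta\|_2\le\max_\K\|P_\K\Delta\|_2=o_p(1).
\end{equation}

Take next $a=(I-\Pi_0)z_{[0]}\psi$, so that $D_0^\T a=0$. Given $\mathcal C$, each $\xi_{[1],l}^\T a$ is centered Gaussian with variance at most $\|\xi_{[1]}\|^2=O_p(n)$. Each $z_{[r],l}^\T a$ is a quadratic form in $z$, with operator norm at most $1$, Frobenius norm at most $\sqrt n$, and mean at most $n|\psi_l|$ in absolute value. Also $\|\mu^\pm_{[r]}\|_2\|a\|_2=O_p(n)$. By Proposition \ref{prop:known}(c) and a union bound, the largest absolute inner product of $a$ with an appended column is $O_p(\sqrt{n\log p}+n\psi_*)$. By \eqref{eq:budget} and \eqref{eq:proj},
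\begin{equation}\label{eq:Pzeta}
b^2\max_\K\|(P_\K-\Pi_0)z_{[0]}\psi\|_2^2=o_p(1).
\end{equation}

\medskip
\textit{Step} 5. Given $\mathcal C$, draw $O$ uniformly among the orthogonal maps that fix $\V_0$ pointwise, independently of $z$. Put $\tilde F=Of_{[0]}$ and $\mathcal I=(\mathcal C,\tilde F,f_n)$.

Any $k$-equation procedure can be run from $\mathcal I$ with at most $2k$ queries to $O$. Indeed, $\mathcal I$ determines $O\X$, and hence $\X^\T\X$. Suppose that equation $l$ is selected. If it belongs to the block $f$, a backward query with the corresponding column of $\tilde F$, together with $f_n$, gives its path. Otherwise the path is determined by $\mathcal C$. A forward query with $Y_l$ then gives $\X^\T Y_l=(O\X)^\T OY_l$. This simulation is the same for both signs. Its space $\V$ lies in the range of $P_\K$, where $\K$ is the set finally selected.

Put $\tilde\zeta=\tilde F\psi-\bar\mu$. Since $O\bar\mu=\bar\mu$, the joint density of $(\tilde F,O)$ given $\mathcal C$ is proportional to
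\[
\exp\big\{-\|\tilde F-\bar\mu\psi^\T\|_F^2/2\pm\tilde\zeta^\T O\Delta\big\},
\]
and $f_n$ is conditionally independent of $(\tilde F,O)$. Given $\mathcal I$, the matrix $O$ therefore has the law $Q$ of Lemma \ref{lm:many}, with $\pm\Delta$ in place of $\Delta$. Here $\zeta=O^\T\tilde\zeta=z_{[0]}\psi\pm\Delta$. By \eqref{eq:Delta}, \eqref{eq:PDelta} and \eqref{eq:Pzeta},
\[
\|\Delta\|_2\|\tilde\zeta\|_2/n=O_p(b),\qquad\mathcal E=o_p(1),
\]
with bounds that do not depend on the procedure. Moreover $kb^4\to0$, and $\dim\V_0+2k\le m+5+2k=o(n)$. Apply Lemma \ref{lm:many} given $\mathcal I$ and the randomization of the procedure, take expectations, and let $\epsilon\to0$ slowly. For either sign, redrawing $O$ uniformly given $\mathcal I$ changes the law of the output by $o(1)$.

After this change, the output depends on the sign only through $\mathcal I$. Given $\mathcal C$,
\[
\tilde F=Oz_{[0]}+\{\bar\mu\pm\Pi_0\Delta\pm O(I-\Pi_0)\Delta\}\psi^\T,\qquad f_n=z_n+\psi(\bar\mu_n\pm\Delta_n),
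\]
where $O$ is the original rotation. The matrix $Oz_{[0]}$ is standard Gaussian and independent of $O$, and $O(I-\Pi_0)\Delta$ has a symmetric law. The two conditional laws of $(\tilde F,f_n)$ are thus within $C(\|\Pi_0\Delta\|_2+|\Delta_n|)=o_p(1)$ in total variation. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:length}}]
(a) Suppose that $L_n=\sqrt n\sup_{\PP(s,q)}E|{\rm CI}|$ is $o(H)$ along a subsequence. Choose $1\le h=o(H)$ with $L_n=o(h)$ along it. By Theorem \ref{thm:main}, under $\pi_+$ the interval contains both $0$ and $h/\sqrt n$ with probability at least $1-2\alpha-o(1)$. Hence $L_n\ge\{1-2\alpha-o(1)\}h$, a contradiction.

(b) Take $h=1+3\sqrt n\,r_n$. The events $\{|T|\le r_n\}$ and $\{|T-h/\sqrt n|\le r_n\}$ are disjoint. By Theorem \ref{thm:main}, their probabilities under $\pi_+$ and $\pi_-$, respectively, add up to at most $1+o(1)$.
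\end{proof}

\subsection{Proofs of the results in Section \ref{sec:upper}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:upper}}]
Select any set $\K$ of $n$ equations that contains $i$. The corresponding $n\times n$ submatrix $\X_\K$ is invertible almost surely. So $\X=(\X_\K^\T)^{-1}(\X_\K^\T\X)$ and $Y_i$ are known, which proves the first statement. We prove the second in three steps.

\textit{Step} 1. Let $a$ be a vector determined by the blocks before $I_r$. We claim that, with probability at least $1-C/p$,
\begin{equation}\label{eq:fresh}
\|(\hat\Sigma_r-\Sigma)a\|_\infty\le C_0\|a\|_2\sqrt{\log(p)/|I_r|}.
\end{equation}
Since $\log p=o(\min_r|I_r|)$, Proposition \ref{prop:known}(a) and a union bound give this for deterministic $a$, with $C_0/2$ in place of $C_0$. That covers $r=1$. For $r>1$, let $t_0$ be the last time in $I_{r-1}$, draw an independent $\y'\sim\N_p(0,\Sigma)$, and put
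\[
\y_t'=\y_t+A^{t-t_0}(\y'-\y_{t_0}),\qquad t\ge t_0 .
\]
This is a stationary copy of the process, independent of $a$. For $t\in I_r$ we have $\|A^{t-t_0}\|\le p^{-3}$, so the second-moment matrix $\hat\Sigma_r'$ of the copy satisfies $E\|\hat\Sigma_r-\hat\Sigma_r'\|\le Cp^{-2}$. Markov's inequality and $p\ge n$ yield \eqref{eq:fresh}. Since $J/p\to0$, we may use \eqref{eq:fresh} once for each block.

\textit{Step} 2. We have $M^{-1}I\preceq\Sigma\preceq\Lambda I$, so $B=I-\Sigma/\Lambda$ has norm at most $\varrho$. By \eqref{eq:fresh} with $a=g_{r-1}$, each entry of $g_r$ is at most the corresponding entry of $Bg_{r-1}$ in absolute value, and $\|g_r-Bg_{r-1}\|_\infty\le2\lambda_r$. Therefore
\[
\|g_r\|_2\le\varrho^r,\qquad\|\hat\Theta_j\|_2\le M,\qquad\lambda_r\le Cr\varrho^{r-1}\sqrt{\log(p)/n}.
\]
Moreover,
\[
\Sigma\hat\Theta_j-e_j=\sum_{r=1}^J(g_r-Bg_{r-1})-g_J ,
\]
and $\|g_J\|_2\le1/n$. Using \eqref{eq:fresh} with $a=\hat\Theta_j$, we obtain $\|\hat\Sigma_{J+1}\hat\Theta_j-e_j\|_\infty\le C\sqrt{\log(p)/n}$.

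\textit{Step} 3. With $e_{it}$ the $i$th entry of $\mathbf e_t$,
\[
\tilde a_{ij}-a_{ij}=\frac1{|I_{J+1}|}\sum_{t\in I_{J+1}}\hat\Theta_j^\T\y_t\,e_{i,t+1}+(e_j-\hat\Sigma_{J+1}\hat\Theta_j)^\T(\hat a_i^{\rm Lasso}-a_i).
\]
By Step 2 and Proposition \ref{prop:known}(b), the second term is $O_p(s\log(p)/n)=o_p(n^{-1/2})$, uniformly over the class. Multiply the first term by the indicator of $\{\|\hat\Theta_j\|_2\le M\}$, which is determined before $I_{J+1}$. Its summands are then martingale differences, and their second moments are bounded by the coupling in Step 1. Chebyshev's inequality gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}}]
For (a), let $\epsilon_n=k\log^6(p)/n\to0$, and take $s=\lceil\epsilon_n^{1/12}\sqrt n/\log p\rceil$ and $q=s^2$. Since $k\ge1$, we have $\log^6p=o(n)$. Hence $s\log p=o(\sqrt n)$ and $q\log p=o(n)$. Also $K=s^6/(kn^2)\ge\epsilon_n^{-1/2}\to\infty$, so Corollary \ref{cor:length}(a) applies. Part (b) is Proposition \ref{prop:upper}.
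\end{proof}

\end{document}
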